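# The Value of Returning to an Outcome in Adaptive Utility Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

A traditional standard gamble interview finishes with one outcome before it takes up the next. The adaptive algorithm of Chajewska, Koller, and Parr moves back and forth among outcomes. We determine how many questions this freedom can save in the worst case, assuming exact answers. Suppose that each outcome may be visited at most $r$ times, for a fixed $r$. Every $k$-question interview can then be reproduced with $O(k^{1+1/r})$ questions. For correlated priors this is optimal, even if a small constant utility loss is tolerated. For independent priors and additional loss $\epsilon$, the optimal expected number is $\Theta(k\min\{k,\log(1/\epsilon)\}^{1/r})$. In this case we also find the exact order when $r$ grows, and the interview that realizes the gap is the myopic value of information algorithm itself. Finally, under any prior, an average of two visits per outcome suffices at a constant factor in the expected number of questions, and we give the tight tradeoff below two.

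## Introduction

A person's patience limits how much a decision aid can learn about her utilities. Each standard gamble question requires her to picture an outcome in detail and weigh it against a lottery. The traditional procedure therefore describes an outcome once, asks all its questions about it, and moves on.

Chajewska, Koller, and Parr (2000) gave up this discipline. Their algorithm keeps a distribution over utility functions and always asks the question with the highest value of information, whichever outcome it concerns. They present this pattern as a significant departure from the standard gamble, made in order to shorten the interview. They also point out, in closing, that going back to an earlier outcome is more taxing than staying with the current one. It is natural to hope that a better algorithm could keep the short interviews and avoid the returns.

We show how far such an improvement can go. Call a run of consecutive questions about one outcome a *visit*, and allow at most $r$ visits to each outcome. The case $r=1$ includes the traditional procedure, along with all variants that choose the outcomes, their order and their precision adaptively. Our bounds are expressed through the function

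$$G(T,r)=\frac{T^{1/r}}{h(T,r)},\qquad h(T,r)=\min\Big\{r,\;1+\frac{\log T}{r}\Big\}.$$

Logarithms are to base 2, and all hidden constants below are absolute.

Suppose that the utilities are independent under the prior, and that we wish to match a $k$-question interview to within expected loss $\epsilon\le 1/16$. We prove that $\Theta(kG(T,r))$ expected questions are sufficient and, in the worst case, necessary, where $T=\min\{k,\lceil\log(1/\epsilon)\rceil\}$. The lower bound already holds when the interview to be matched is that of Chajewska et al. Thus, for small enough $\epsilon$, their myopic algorithm can be quadratically shorter than every outcome-by-outcome interview. Order $\log T$ visits are necessary and sufficient to guarantee a constant overhead.

For arbitrary priors, we give a simulation with $O(k^{1+1/r})$ questions that preserves every recommendation. We also construct correlated priors that force $\Omega(kG(k,r))$ expected questions at the constant loss $1/256$. These bounds match for each fixed $r$.

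The picture changes if returns are limited only on average. An interview that asks $q$ questions about $d$ outcomes, in expectation, can be reproduced with $\delta d$ expected returns and $O(q/\delta)$ expected questions, for any $0<\delta\le1$. This holds for every prior, and the dependence on $\delta$ is optimal.

## Decision models and interviews

A decision problem has finitely many outcomes and strategies. Two outcomes, $o_\top$ and $o_\bot$, have utilities 1 and 0. The utilities of the others form a random vector $\mathbf U$ with entries in $[0,1]$, whose prior has a density. A strategy $\pi$ has expected utility $\mathrm{EU}_\pi(\mathbf u)=\sum_o P(o\mid\pi)u_o$. Its *loss* for the user $\mathbf u$ is $\max_{\pi'}\mathrm{EU}_{\pi'}(\mathbf u)-\mathrm{EU}_\pi(\mathbf u)$.

The question $(o,s)$ asks whether $U_o>s$, and is answered correctly. We call $s$ its *split point*. A deterministic *interview* is a finite binary tree with questions at its internal nodes and recommended strategies at its leaves. It is a *$k$-question interview* if its depth is at most $k$. A randomized interview is a distribution over such trees, and all our lower bounds allow randomization. Expectations are taken over the prior and the interview's coins.

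A *visit* is a maximal run of consecutive questions about the same outcome. A *return* is any visit to an outcome after the first. An *$r$-visit interview* never visits an outcome more than $r$ times.

The *myopic algorithm* is the algorithm of Chajewska et al. for independent priors. It chooses a question that maximizes the expected utility of the strategy it would recommend on hearing the answer. It conditions on the answer and repeats until the posterior expected loss is at most a given threshold. We run it with threshold zero, since a larger threshold only makes it stop sooner.

## Interviews with few visits

### Simulating an interview

Our three upper bounds share one scheme. Let $A$ be a deterministic interview. The users who reach a leaf $z$ form a box $\prod_o (z_o^-,z_o^+]$, where an endpoint is infinite if no answer constrains it. Let $Z$ be the leaf reached by the actual user.

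The simulation records the interval $(\alpha_o,\beta_o]$ to which its own questions have confined $U_o$. Initially this is the whole line. It follows $A$ from the root as long as these intervals imply the answers. When it meets a question $(o,s)$ whose answer is not implied, it holds a *session* of questions about $o$, and then tries again. At a leaf, it makes the recommendation of $A$. An outcome receives no more visits than sessions, and sessions concern only outcomes that $A$ asks this user about.

Call an endpoint $z_o^-$ or $z_o^+$ *open* if it lies strictly between $\alpha_o$ and $\beta_o$. An endpoint that is not open never becomes open. We will use the following fact:

> Once $Z$ has no open endpoint on $o$, there is no further session on $o$.

To see this, take a question $(o,s)$ on the path to $Z$ with answer yes. Then $s\le Z_o^-<U_o\le\beta_o$. As $Z_o^-$ is not open, we have $s\le Z_o^-\le\alpha_o$, so the answer is implied. The other answer is symmetric.

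### Arbitrary priors

A session must anticipate split points that depend on answers not yet heard, and there may be exponentially many of them. We keep weights on the leaves, so that each failure to anticipate raises the weight of the true leaf.

**Proposition 1:** *For every $k$-question interview and every $r\ge1$, there is a deterministic $r$-visit interview that makes the same recommendation to every user and asks at most $11k^{1+1/r}$ questions.*

**Proof:** Let $\lambda=\lfloor(2k)^{1/r}\rfloor+1$. Give each leaf weight $2^{-k}$, so that the total weight $W$ is at most 1. Each endpoint carries the weight of its leaf. The $j$th session on $o$ has three steps.

- Ask the pending question of $A$.
- Ask $\lambda^j+1$ more questions, each at a weighted median of the currently open endpoints on $o$. Stop early if none remain.
- Multiply by $2^{\lambda^j}$ the weight of each leaf that still has an open endpoint on $o$.

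The open endpoints on $o$ initially weigh at most $2W$, and each median question at least halves this amount. The leaves affected by the third step therefore weigh at most $2^{-\lambda^j}W$, so a session at most doubles $W$. The first step ensures that there are at most $k$ sessions. Hence $W\le 2^k$ throughout.

Call a session *nonfinal* if a later one concerns the same outcome. Each nonfinal session multiplies the weight of $Z$. That weight starts at $2^{-k}$ and never exceeds $2^k$, so

$$\sum_{\text{nonfinal sessions}}\lambda^{j}\le 2k,$$

where $j$ is the rank of a session among those on its outcome. Since $\lambda^r>2k$, no outcome has more than $r$ sessions.

A session of rank $j$ asks at most $2+\lambda^j$ questions. If $j>1$, it follows a nonfinal session of rank $j-1$ on the same outcome. The total is thus at most $2k+\lambda k+\lambda\cdot 2k\le 11k^{1+1/r}$. ∎

### Independent outcomes

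Independence permits two savings. We need never locate a utility more precisely than $\epsilon$. Moreover, each outcome can be searched by a fixed rule, which makes it useful to randomize the lengths of the sessions.

**Proposition 2:** *Let the prior be independent, let $0<\epsilon<1$, and put $T=\min\{k,\lceil\log(1/\epsilon)\rceil\}$. For every $k$-question interview and every $r\ge1$, there is a randomized $r$-visit interview whose expected loss is at most $\epsilon$ larger and which asks at most $48kG(T,r)$ questions in expectation.*

**Proof:** Let $\lambda=2T^{1/r}$ and $h_0=\lfloor h(T,r)\rfloor$. Then $h_0\le r$ and $2^{h_0}\le\lambda$. Draw $\theta$ uniformly from $\{0,\dots,h_0-1\}$ and set $n_j=\lambda^j2^{-\theta}$. Note that $n_r\ge T$.

A *bisection* of $o$ is a question at the median of its prior restricted to its current interval. For $j<r$, the $j$th session on $o$ continues until $o$ has had $\lfloor n_j\rfloor$ bisections in all.

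The $r$th session disposes of $o$ with at most $T$ questions. If $T=k$, it performs a binary search among the split points that $A$ uses for $o$, of which there are fewer than $2^k$. Otherwise, it locates $U_o$ in an interval of length at most $2^{-T}\le\epsilon$. It then draws a substitute value from the prior conditioned on all answers about $o$, and uses this value to answer any further questions of $A$ about $o$.

Let $\tilde{\mathbf U}$ be $\mathbf U$ with these substitutions. Given the history, the coordinates not yet replaced are independent and follow their restricted priors. A substitution therefore preserves the joint law of the history and the vector. It follows that $\tilde{\mathbf U}$ has the prior distribution for each value of $\theta$. We recommend what $A$ recommends to $\tilde{\mathbf U}$, and $\|\tilde{\mathbf U}-\mathbf U\|_\infty\le\epsilon$. This proves the bound on the loss.

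To count questions, regard $\tilde{\mathbf U}$ as the user, and let $Z$ be its leaf. Let $\ell_o$ be the number of bisections after which $Z$ would have no open endpoint on $o$. Let $F_o$ be the prior distribution function of $U_o$, and put $p_o=F_o(Z_o^+)-F_o(Z_o^-)$. Given $Z$, the variable $F_o(\tilde U_o)$ is uniform on an interval of length $p_o$. If $\ell_o>t$, it lies within $2^{-t}$ of an end of that interval. Hence

$$\mathcal E[\ell_o\mid Z]\le\sum_{t\ge0}\min\{1,2^{1-t}/p_o\}\le\log(1/p_o)+4.$$

The product of the $p_o$ is the probability of the leaf, and the entropy of $Z$ is at most $k$. Summing over the at most $k$ outcomes on the path to $Z$ gives $\mathcal E\sum_o(1+\ell_o)\le6k$.

Session $j+1$ on $o$ occurs only if $n_j<\ell_o$. So $o$ receives at most $n_1+\lambda\sum_{j:\,n_j<\ell_o}n_j$ questions. As $j$ and $\theta$ vary, any two of the numbers $\lambda^j2^{-\theta}$ differ by a factor of at least 2. Those below $\ell_o$ therefore sum to at most $2\ell_o$. Since $\tilde{\mathbf U}$ is independent of $\theta$, averaging over $\theta$ gives at most $2\lambda(1+\ell_o)/h_0$ questions about $o$. The expected total is at most $12\lambda k/h_0\le48kG(T,r)$. ∎

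### Few returns on average

A cap on visits must be respected even for unlikely users. If we only want returns to be rare, we can end a session as soon as the outcome is probably settled.

**Proposition 3:** *Fix any prior and $0<\delta\le1$. Suppose that a deterministic interview asks, in expectation, $q$ questions about $d$ distinct outcomes. Then some interview makes the same recommendations with at most $\delta d$ expected returns and at most $25q/\delta$ expected questions.*

**Proof:** A session on $o$ first asks the pending question of $A$. It continues as long as one of $Z_o^-$ and $Z_o^+$ is open with posterior probability $p>\delta/4$. In that case it asks at a median of this endpoint, conditioned on its being open. We choose a median that is a possible value of the endpoint, so the session terminates.

Consider the potential

$$\Phi=(\text{posterior entropy of }Z)+(\text{posterior expected number of open endpoints of }Z).$$

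It is nonnegative, and it starts at no more than $q+2d\le3q$. No question increases either term in expectation. We claim that a median question lowers $\Phi$ by at least $p/2$ in expectation.

Consider a lower endpoint; upper endpoints are symmetric. Let $E$ be the event that $Z_o^-$ is open, let $s$ be the median, and let $y=P(U_o\le s\mid E)$. The answer no excludes every leaf with $z_o^-\ge s$. These leaves have probability at least $1/2$ given $E$, so this answer moves the conditional law of $Z$ by at least one bit of relative entropy. Since $E$ is determined by $Z$, the mutual information between $Z$ and the answer is at least $py$.

Also, the endpoint ceases to be open when $Z_o^-\le s<U_o$. Given $E$, this has probability at least $1/2-y$. The expected decrease in $\Phi$ is thus at least $py+p(1/2-y)=p/2$, as claimed.

It follows that there are at most $3q/(\delta/8)=24q/\delta$ median questions in expectation. The questions that start sessions add at most $q$.

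When a session on $o$ ends, $Z$ has an open endpoint on $o$ with posterior probability at most $\delta/2$. The expected number $N$ of nonfinal sessions therefore satisfies $N\le(\delta/2)(N+d)$. This gives $N\le\delta d$. ∎

For example, suppose that each question costs 1 and each visit costs $c$. Taking $\delta=1$ gives expected cost at most $25q+2cd$. The original interview would cost $q+cd$ even if it were never charged for a return. Charging for returns thus changes the optimal expected cost by at most a constant factor, whatever the prior and the value of $c$.

## Lower bounds

### A tournament among outcomes

We now construct a problem in which coarse information about many outcomes determines which few must be known more precisely, and this happens repeatedly.

Fix $B=2^b\ge32$ and $L\ge1$. Put $m=B^L$ and $K=(L+1)B^L$. There are $m$ uncertain outcomes with independent utilities. Each utility is uniform on the $m$th stage of the middle-thirds Cantor construction. It thus has $m$ independent fair *digits* $x_{o,1},\dots,x_{o,m}\in\{0,1\}$. The first $t$ digits confine $U_o$ to a *cell* of length $3^{-t}$, and the next digit selects the left or right third of that cell.

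Place the outcomes at the leaves of a complete $B$-ary tree of height $L$. Index the children of each node by the vectors of $\mathbb F_2^b$. Each outcome has $L$ *labels* in $\mathbb F_2^b$:

- $\mathrm{lab}_0(o)$ is $x_{o,1}$ times the index of $o$ among its siblings.
- For $1\le j<L$, $\mathrm{lab}_j(o)$ consists of digits $B^j-b+1,\dots,B^j$ of $o$.

Each node has a *winner*, and a leaf is its own winner. At a node $v$ of height $j\ge1$, the *contenders* are the winners of its children. The *selector* of $v$ is the sum of $\mathrm{lab}_{j-1}$ over the contenders. The winner of $v$ is the contender from the child whose index equals the selector. Winners at height $j$ are thus determined by the first $B^{j-1}$ digits of the outcomes.

The winner of the root is the *champion*. Its last $(2L+1)b$ digits form the *key*. Since $B\ge32$, all digits of the key come after position $B^L/2$.

The *reference interview* finds the key in rounds $t=1,\dots,m$. In round $t$, it takes the least $j\ge0$ with $t\le B^j$. It learns digit $t$ of each winner at height $j$, from left to right, by asking at the midpoint of its current cell. Earlier rounds have identified these winners and their first $t-1$ digits. Every user is asked the same number $n$ of questions, and

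$$m\le n\le\sum_{j=0}^L B^{L-j}B^j=K.$$

### The cost of finding the key

To avoid returning to the champion, an interview usually has to examine it deeply before knowing that it advances. It must then do the same for many outcomes that do not advance.

**Proposition 4:** *Suppose that an interview on the tournament outputs a list of at most $LB^{L+1}$ strings, which contains the key with probability at least $7/8$. Let $Q$ be its number of questions and $V$ its number of visits to the champion. Then there is an event $S$ with $P(S)\ge3/4$ such that*

$$\mathcal E\big[\mathbf 1_S\,(L+1-V)\big]\le\frac12+\frac LB+\frac{6\,\mathcal E[Q]}{B^{L+1}}.\tag{1}$$

*In particular, for an $r$-visit interview with $g=L+1-r\ge1$ and $L/B\le g/8$,*

$$\mathcal E[Q]\ge gB^{L+1}/48.\tag{2}$$

**Proof:** We first replace questions by the reading of digits. To answer $(o,s)$, read further digits of $o$ as long as $s$ is interior to the cell they define. If the digits run out, use the position of $U_o$ within its last cell. This position is independent of all digits, so we may count it among the interview's coins. The point $s$ is interior to at most one of two subcells, so each digit ends the reading with probability at least $1/2$. The number $D$ of digits read thus satisfies $\mathcal E[D]\le2\mathcal E[Q]$.

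We will repeatedly halt this process at a stopping time and expose a fixed number of leading digits of every outcome. The digits that have been neither read nor exposed are then still independent and fair.

Say that $o$ *reaches level* 0 when its first digit is read, and level $j\ge1$ when its digit $B^j/2$ is read. Let $\rho_j(o)$ be the time at which this happens, or $\infty$ if it never does. Let $S$ be the event that the champion reaches level $L$.

At the end of the interview, expose the first $B^{L-1}$ digits of every outcome. This identifies the champion. If $S$ fails, the key is still uniform over $B^{2L+1}$ values, and the list contains it with probability at most $L/B^L\le1/32$. Hence $P(S)\ge3/4$.

For $1\le j\le L$, say that $o$ *passes level $j$ directly* if $\rho_j(o)<\infty$ and no other outcome is read between $\rho_{j-1}(o)$ and $\rho_j(o)$. On $S$, each level that the champion does not pass directly requires a return. The left side of (1) is therefore at most

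$$\sum_{j=1}^L\sum_o P(o\text{ is the champion and passes level }j\text{ directly}).\tag{3}$$

Fix $j$ and $o$, and let $v$ be the ancestor of $o$ at height $j$. If $j\ge2$, expose the first $B^{j-2}$ digits of every outcome. If $j=1$, expose nothing. In both cases the contenders at $v$ are known. Call $o$ *hidden* at a given time if three conditions hold:

- $o$ is a contender at $v$;
- no digit of $\mathrm{lab}_j(o),\dots,\mathrm{lab}_{L-1}(o)$ is known;
- the selector of $v$ is uniform given the known digits.

If $o$ is hidden at a stopping time, its conditional probability of being the champion is $B^{j-L-1}$. Indeed, the selector of $v$ must take one specified value. Each of the $L-j$ labels just listed must also take one specified value, which depends only on outcomes outside the subtree of $v$. Given the digits of those outcomes, these $L-j+1$ quantities are independent and uniform.

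We now single out the contenders that are examined late.

- For $j\ge2$, a contender becomes *late* when it reaches level $j-1$ after all other contenders at $v$ have done so. Its own label $\mathrm{lab}_{j-1}$ is then entirely unknown, so it is hidden.
- For $j=1$, consider the moment, if any, when the number of contenders at $v$ that have reached level 0 becomes $B/2-1$. The other $B/2+1$ contenders become *late*. Their indices span $\mathbb F_2^b$, because a proper subspace has at most $B/2$ elements. Their unread first digits therefore make the selector uniform, and each of them is hidden.

There are $B^{L-j}$ nodes at height $j$. For $j\ge2$, each has at most one late contender, so the champion is late at height $j$ with probability at most $1/B$. For $j=1$, the corresponding bound is $(B/2+1)/B$. Late contenders contribute at most $1/2+L/B$ to (3).

Next suppose that a contender $o$ is not late and passes level $j$ directly. This event is determined by time $\rho_j(o)$, and no other outcome has been read since $\rho_{j-1}(o)$. If $j\ge2$, some other contender has therefore not reached level $j-1$, and its label makes the selector uniform. If $j=1$, at least $B/2+1$ contenders are still unread, with the same effect. So $o$ is hidden at time $\rho_j(o)$. These cases contribute at most

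$$B^{-L-1}\sum_o\sum_{j=1}^L B^jP(\rho_j(o)<\infty).$$

If $D_o$ digits of $o$ are read, the sum of $B^j$ over the levels $j\ge1$ that it reaches is at most $2D_oB/(B-1)\le3D_o$. The last display is thus at most $3\mathcal E[D]/B^{L+1}$, which proves (1).

For (2), the left side of (1) is at least $3g/4$, and $3g/4-1/2-g/8\ge g/8$. ∎

### From the tournament to a decision problem

Expected utility is linear in $\mathbf u$, so we cannot simply reward a correct guess of the key. Instead, we let a strategy place a small bet on each answer of the reference interview.

**Proposition 5:** *There is a decision problem over the tournament outcomes and the two anchors with the following properties. Almost every user has a unique optimal strategy, which determines her key. Every other strategy has loss at least $2^{-12K}$ for her. The myopic algorithm, however it breaks ties, almost surely reaches zero loss within $K$ questions, each of which has positive value of information.*

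**Proof:** There is one strategy for each sequence $\sigma\in\{-1,+1\}^n$ of answers to the reference interview, with $+1$ meaning yes. Let $(o_i,s_i)$ be the $i$th question along $\sigma$, and let $t_i$ be its round. The question depends only on $\sigma_1,\dots,\sigma_{i-1}$, and $t_i$ depends only on $i$. Put $\eta=1/100$ and

$$f_\sigma(\mathbf u)=\sum_{i=1}^n\eta^i\sigma_i(u_{o_i}-s_i),\qquad 
\mathrm{EU}_\sigma(\mathbf u)=\frac14+\frac{\sum_o u_o+f_\sigma(\mathbf u)}{4m},$$

where $o$ ranges over the tournament outcomes. The coefficients of the $u_o$ in $\mathrm{EU}_\sigma$ are nonnegative and sum to at most $1/2$. The constant term lies in $[0,1/2]$. Assigning that term to $o_\top$ and the remaining probability to $o_\bot$ gives a valid lottery. Strategies are compared through $f_\sigma$ alone.

Let $w_i=\eta^i3^{-t_i}$. Consider a user and a strategy $\sigma$ that agree on the first $i-1$ answers. For any $i'>i$, the first $t_i-1$ digits of $o_{i'}$ were asked before question $i$. Thus $u_{o_{i'}}$ and $s_{i'}$ lie in a common cell of length $3^{1-t_i}$. The terms of $f_\sigma$ after the $i$th therefore total at most $3w_i/99$ in absolute value, and

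$$f_\sigma(\mathbf u)=(\text{first }i-1\text{ terms})+\eta^i\sigma_i(u_{o_i}-s_i)+e,\qquad |e|\le w_i/33.\tag{4}$$

The middle third of a cell is empty, so $\eta^i|u_{o_i}-s_i|\ge w_i/2$. Consequently:

> Any strategy that agrees with the user's first $i$ answers has a value of $f$ at least $w_i/2$ higher than any strategy that first disagrees with her at answer $i$.

The user's own answer sequence is therefore optimal, and it contains the key. Any other strategy loses at least $w_n/(8m)\ge300^{-K}/(8K)\ge2^{-12K}$.

Now suppose that the myopic algorithm has learned exactly the first $i-1$ reference answers. Whatever it asks next, the two strategies it would recommend after the two possible replies both extend these answers. We may therefore drop the first $i-1$ terms in (4), and score a question by the expectation of the rest.

The reference question scores at least $w_i/2-w_i/33$, which exceeds $w_i/33$. Under the posterior, $U_{o_i}$ has mean $s_i$ and is independent of the other utilities. Hence asking nothing scores at most $w_i/33$. So does a question about another outcome, or a question whose two follow-up strategies share the same $\sigma_i$.

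Any remaining question has one follow-up strategy with each value of $\sigma_i$. Almost every user strictly prefers the one that matches her $i$th reference answer. The reference question, used with the same pair of strategies, is therefore strictly better unless the two questions divide the users in the same way almost surely. Thus the myopic algorithm learns exactly the $i$th reference answer, and induction completes the proof. ∎

### Independent outcomes

It remains to choose the size of the tournament and to use enough copies of it.

**Proposition 6:** *Let $k,r\ge1$ and $0<\epsilon\le1/16$, and put $T=\min\{k,\lceil\log(1/\epsilon)\rceil\}$. There is a decision problem with at most $k$ uncertain outcomes and an independent prior on which the myopic algorithm reaches zero loss within $k$ questions, while every $r$-visit interview with expected loss at most $\epsilon$ asks $\Omega(kG(T,r))$ questions in expectation.*

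**Proof:** Let $\tau=(\log T)/r$.

If $\tau<16$, then $G(T,r)=O(1)$. Take $k$ independent utilities, each uniform on $[0,1]$. Nature reveals a uniformly chosen outcome, and the decision maker takes either that outcome or an even lottery between the anchors. The myopic algorithm asks about each outcome once, at $1/2$. Each outcome left unasked contributes $1/(8k)$ to the posterior expected loss. So at least $k/2$ expected questions are needed.

If $\tau\ge16$, choose

$$g=\lceil r/\tau\rceil,\qquad L=r+g-1,\qquad b=\lfloor\tau\rfloor-6.$$

Then $L+1\le2r$, and $bL\le(\tau-6)\,r(1+1/\tau)\le\log T-5r$. It follows that

$$K\le T/16,\qquad B\ge T^{1/r}/128\ge16\tau,\qquad \frac{g}{L+1}\ge\frac1{2h(T,r)}.\tag{5}$$

Since $L/g\le2\tau$, we also have $L/B\le g/8$.

Take $C=\lfloor k/K\rfloor$ independent copies of the problem in Proposition 5. At the root of the decision tree, nature reveals a uniformly chosen copy. A strategy specifies a choice in each copy, and its loss is the average of the $C$ losses. The value of information of a question is $1/C$ times its value within its own copy. The myopic algorithm therefore interleaves its runs on the copies, and reaches zero loss within $CK\le k$ questions.

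Consider an $r$-visit interview with expected loss at most $\epsilon$. We have $\epsilon\le2^{1-T}\le2^{-12K}/16$. Its probability of a suboptimal choice, averaged over copies, is thus at most $1/16$. In at least half of the copies, this probability is at most $1/8$.

Fix such a copy, and regard the utilities in the other copies as coins. We obtain an $r$-visit interview on one tournament that finds the key with probability at least $7/8$. Summing (2) over these copies and using (5), the expected number of questions is at least

$$\frac C2\cdot\frac{gB^{L+1}}{48}\ \ge\ \frac{kB}{192}\cdot\frac g{L+1}\ =\ \Omega(kG(T,r)).\qquad∎$$

A tournament of height one shows that Proposition 3 is also tight.

**Proposition 7:** *For each $0<\delta\le1/256$, there is a decision problem with an independent prior, and a zero-loss interview with $q$ questions about $d$ outcomes, such that every zero-loss interview with at most $\delta d$ expected returns asks at least $q/(2048\delta)$ questions in expectation.*

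**Proof:** Use Proposition 5 with $L=1$, and let $B$ be the power of two with $1/(16\delta)<B\le1/(8\delta)$. The reference interview has $d=B$ and $q\le2B$.

A zero-loss interview finds the key almost surely. If it makes $R$ returns, then $\mathbf 1_S(2-V)\ge\mathbf 1_S-R$. Since $\mathcal E[R]\le\delta B\le1/8$, inequality (1) gives

$$\frac34-\frac18\le\frac12+\frac1{32}+\frac{6\,\mathcal E[Q]}{B^2}.$$

Hence $\mathcal E[Q]\ge B^2/64\ge q/(2048\delta)$. ∎

### Correlated outcomes

For independent priors, the full gap appears only at exponentially small loss, and Proposition 2 shows that this is unavoidable. With correlation, fine distinctions in one utility can predict large differences in another. The full gap then appears at constant loss.

**Proposition 8:** *For all $k,r\ge1$, there are a decision problem and a prior for which some $k$-question interview has zero loss, while every $r$-visit interview with expected loss at most $1/256$ asks $\Omega(kG(k,r))$ questions in expectation.*

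**Proof:** Follow the proof of Proposition 6 with $T=k$. The case $\tau<16$ is unchanged. Otherwise, choose $g,L,B,C$ as there, and take $C$ independent tournaments.

To each tournament, add one *prize* outcome for each possible key $y$. Its utility is

$$U_y=\tfrac34\,\mathbf 1[y\text{ is the key}]+\tfrac14\,\xi_y,$$

where the $\xi_y$ are independent and uniform on $[0,1]$. Nature reveals a uniformly chosen copy, and the decision maker selects one of its prizes. She receives it with probability $1/2$, and otherwise receives a uniformly chosen tournament outcome. Running the reference interview in every copy gives zero loss. Selecting a wrong prize loses at least $1/4$ within that copy.

If an $r$-visit interview has expected loss at most $1/256$, then in at least half of the copies it selects a wrong prize with probability at most $1/32$. Fix such a copy. Let $\bar Q$ be the expected number of questions about it, including questions about its prizes. Suppose for a contradiction that $\bar Q<gB^{L+1}/768$, and put $M=\lfloor16\bar Q\rfloor$. By Markov's inequality, the copy receives more than $M$ questions with probability at most $1/16$.

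We build an interview on this tournament alone. It simulates the given interview, treating the other copies and the $\xi_y$ as coins. It answers each question about a prize $y$ of this copy as though $U_y=\xi_y/4$. It halts if an $(M+1)$st question about the copy is requested. Its output lists the prizes of this copy that were asked about, together with the prize selected, if any.

The simulation agrees with the real run until the prize of the true key is first asked about. The list therefore contains the key with probability at least $1-1/32-1/16>7/8$. Its length is at most $M+1\le LB^{L+1}$. The new interview is an $r$-visit interview with at most $M<gB^{L+1}/48$ questions, which contradicts (2).

Thus $\bar Q\ge gB^{L+1}/768$ in at least half of the copies. Summing and using (5) proves the claim. ∎

## Related work

The model and the myopic algorithm are due to Chajewska, Koller, and Parr (2000). Later work added lookahead (Boutilier 2002), minimax regret (Wang & Boutilier 2003) and local questions for structured utilities (Braziunas & Boutilier 2005). We know of no earlier bounds on the cost of limiting returns in this model.

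The closest results concern bandits. Guha and Munagala (2007) and Farias and Madan (2011) showed that, for certain problems with independent arms, policies that never return to an abandoned arm earn a constant fraction of the optimal reward. Gupta et al. (2011) showed that returning can be essential when rewards lack a martingale property. Our results cover arbitrary finite decision problems, measure additive loss, and treat every number of visits.

A limit on visits also resembles a limit on rounds of communication. With arbitrary messages, removing one round can increase communication exponentially (Nisan & Wigderson 1993). Proposition 1 shows that for threshold questions, removing all returns increases the length at most quadratically.

Several ingredients of our proofs are classical. Searching by weighted medians goes back at least to Fredman (1976), and the reweighting argument is in the style of Littlestone and Warmuth (1994). The entropy bound on bisections follows the analysis of the interval algorithm (Han & Hoshi 1997). Geometric budgets with a random offset are standard in online bidding (Chrobak *et al.* 2008). The lowest selector in the tournament is the syndrome of a Hamming code, and its uniformity is an instance of the resilience of linear codes (Chor *et al.* 1985).

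## Conclusion and extensions

The freedom to return to an outcome can account for a polynomial saving in the length of an interview, and the myopic algorithm can realize the largest saving possible under independent priors. A fixed cap on visits cannot preserve this saving in general. A constant average number of visits always can, up to a constant factor.

Our bounds match for independent priors at every $r$. For correlated priors and growing $r$, Propositions 1 and 8 differ by the factor $h(k,r)$, which is at most $1+\sqrt{\log k}$. We have not closed this gap.

The results are worst-case statements about numbers of questions. Our simulations have access to the whole tree of the interview they reproduce, and we make no claim about their running time. Our hard priors are highly multimodal, so it would be useful to know the corresponding tradeoffs for Gaussian priors. It also remains to treat users who make errors near their indifference points.

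## References

Boutilier, C. 2002. A POMDP formulation of preference elicitation problems. In *Proc. AAAI–02*.

Braziunas, D., and Boutilier, C. 2005. Local utility elicitation in GAI models. In *Proc. UAI–05*.

Chajewska, U., Koller, D., and Parr, R. 2000. Making rational decisions using adaptive utility elicitation. In *Proc. AAAI–00*, 363–369.

Chor, B., Goldreich, O., Håstad, J., Friedman, J., Rudich, S., and Smolensky, R. 1985. The bit extraction problem or $t$-resilient functions. In *Proc. FOCS–85*.

Chrobak, M., Kenyon, C., Noga, J., and Young, N. E. 2008. Incremental medians via online bidding. *Algorithmica* 50(4):455–478.

Farias, V. F., and Madan, R. 2011. The irrevocable multiarmed bandit problem. *Operations Research* 59(2):383–399.

Fredman, M. L. 1976. How good is the information theory bound in sorting? *Theoretical Computer Science* 1(4):355–361.

Guha, S., and Munagala, K. 2007. Approximation algorithms for budgeted learning problems. In *Proc. STOC–07*.

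Gupta, A., Krishnaswamy, R., Molinaro, M., and Ravi, R. 2011. Approximation algorithms for correlated knapsacks and non-martingale bandits. In *Proc. FOCS–11*.

Han, T. S., and Hoshi, M. 1997. Interval algorithm for random number generation. *IEEE Transactions on Information Theory* 43(2):599–611.

Littlestone, N., and Warmuth, M. K. 1994. The weighted majority algorithm. *Information and Computation* 108(2):212–261.

Nisan, N., and Wigderson, A. 1993. Rounds in communication complexity revisited. *SIAM Journal on Computing* 22(1):211–219.

Wang, T., and Boutilier, C. 2003. Incremental utility elicitation with the minimax regret decision criterion. In *Proc. IJCAI–03*.
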